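# One Spare Algorithm: Resource Augmentation in Application-Specific Algorithm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the PAC model of algorithm selection of Gupta and Roughgarden, learning an algorithm within $\epsilon$ of the best in a class of pseudo-dimension $d$ takes about $d/\epsilon^2$ sample instances. We ask how much data is needed to match the best portfolio of $k$ algorithms if the learner may run $q>k$ algorithms and keep the best result. For small $\epsilon$ and failure probability $\delta$, the answer is

$$\Theta\left(\frac1\epsilon\left(\frac{kd\,\ln(q/\epsilon)}{\ln(q/k)}+\frac{q}{q-k}\ln\frac1\delta\right)\right),$$

with absolute constants. Thus one spare algorithm replaces $1/\epsilon^2$ by $1/\epsilon$, up to a logarithm, for every $k$. With one spare, ordinary empirical risk minimization is optimal, and its error obeys an analogue of Dudley's entropy integral with no square root. We also determine the sample complexity of matching the best greedy Knapsack heuristic, and obtain logarithmic total regret on smoothed instances.

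## 1 Introduction

Near-ties make algorithm selection expensive. Suppose that two heuristics have almost the same average performance, and that each wins on about half of the instances. Finding the better one to within $\epsilon$ takes $\Omega(1/\epsilon^2)$ samples. A user who can afford to run both has no need to find out, and beats either one by a wide margin.

This paper asks whether that observation survives when there are infinitely many candidates and room for only one more of them. We work in the framework of Gupta and Roughgarden [GR], which already includes algorithms that run $q$ heuristics and return the best solution. Their sample bound grows with $q$, as do later bounds for portfolios [BSV, DILMV]. In all of these results the benchmark grows together with the learner's portfolio. We hold the benchmark fixed, and ask for the exchange rate between extra runs at deployment and training data.

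We determine this rate up to a constant factor, and it has three regimes.

- **One spare run** brings the dependence on $1/\epsilon$ from quadratic to nearly linear. It suffices to pick the portfolio that does best on the sample.
- **A fraction of a run** has the same effect. Running a second algorithm on a random $\gamma$ fraction of the instances lets the learner match the best single algorithm from $O(d\ln(1/\epsilon)/(\gamma\epsilon))$ samples.
- **Many runs** give diminishing returns. Multiplying the budget by $R$ saves only a further factor of at most about $\ln R$.

The reason for the first effect is that an optimized portfolio cannot be in a near-tie with a smaller one. On the sample, its wins against the smaller portfolio exceed its losses by a factor of at least $q/k$. Wins and losses therefore need to be estimated only up to a constant relative error.

**Paper Organization.** Section 2 describes the settings behind the question and the closest earlier work. Section 3 proves the sample complexity bounds and applies them to greedy heuristics; the main idea is in Section 3.2. Section 4 treats online learning, and Section 5 lists open questions.

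## 2 Motivating Scenarios

### 2.1 Example #1: The Better of Two Greedy Heuristics

The greedy Knapsack heuristic $A_\rho$ considers items in nonincreasing order of $v_i/s_i^\rho$, where $v_i$ is the value and $s_i$ the size, and packs each item that fits. The textbook $\frac12$-approximation runs two such heuristics. For instances with $n$ items and solution values in $[0,1]$, the bound of [GR] for learning a single exponent is $O(\log n/\epsilon^2)$ samples. We show that the number needed to match the best exponent with two is $\Theta(\log(n/\epsilon)/\epsilon)$. This is a good trade when runs are cheap and representative instances are scarce.

### 2.2 Example #2: Solver Portfolios

When solvers run on separate cores, the elapsed time is that of the fastest. Balcan, Sandholm and Vitercik [BSV] and Dinitz et al. [DILMV] bound the pseudo-dimension of classes of portfolios, which gives sample bounds of order $1/\epsilon^2$. The former also show that large portfolios must overfit. Our results are compatible with theirs, since a portfolio can be guaranteed to match a benchmark long before its own performance can be estimated accurately.

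### 2.3 Example #3: Playing Several Experts at Once

The closest work concerns online learning with $N$ experts over $T$ rounds. Falck and Orton [FO] introduced the problem of playing $q$ experts against a smaller benchmark. They obtained total regret $O(T^{1/(q+1)}(\ln N)^{q/(q+1)})$ against one expert, and $O(k\ln T\ln N)$ against $k$ experts with a budget of about $k\ln^2T$. Bhaskara et al. [BGIKM] obtained regret $O(\ln N)$ with two experts against one, and also analyzed using the second expert only with some probability. For a finite class, an *expected* error of $O(\ln N/m)$ from $m$ samples follows from their work. In the different problem of learning from demonstrations, Joshi et al. [J+] and Chakraborty and Ma [CM] obtain bounds of the form $\ln N/\ln q$ with $q$ responses.

Our guarantees cover infinite classes and every $q>k$. They hold with high probability, for a single fixed portfolio when $q$ is an integer, and they come with matching lower bounds. The analysis of empirical risk minimization does not use online learning.

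## 3 PAC Learning a Portfolio with Spare Capacity

### 3.1 The Model

There is a set $\mathcal A$ of algorithms, an unknown distribution $\mathcal D$ over instances, and a performance measure $u(A,x)\in[0,1]$ to be maximized. For running times in $[0,H]$, take $u=1-\text{time}/H$. The *pseudo-dimension* of $\mathcal A$ is the VC dimension of the sets

$$C_A=\{(x,y):u(A,x)>y\}.$$

A *portfolio* is a finite nonempty set $G\subseteq\mathcal A$. Define

$$u(G,x)=\max_{A\in G}u(A,x),\qquad \operatorname{val}(G)=\mathbf E_{x\sim\mathcal D}\,u(G,x),\qquad \mathrm{OPT}_k=\max_{|G|\le k}\operatorname{val}(G).$$

A *randomized portfolio* is a distribution over portfolios, sampled afresh for each instance. Its value and its size are the corresponding expectations. The *error* of a portfolio is $\mathrm{OPT}_k$ minus its value, and may be negative. We make the usual assumptions that optima are attained and suprema are measurable.

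**Definition 3.1.** A learner *$(\epsilon,\delta)$-matches the best $k$ algorithms with budget $q$* from $m$ samples if it always outputs a (possibly randomized) portfolio of size at most $q$ and, for every $\mathcal D$, the error is at most $\epsilon$ with probability at least $1-\delta$.

Throughout, $k,d\ge1$ are integers, $q>k$ is real, $R=q/k$, and $\epsilon,\delta\in(0,1/3]$. We often use $1-1/R\le\ln R\le R-1$. Put

$$m^*=\frac1\epsilon\left(\frac{kd\,\ln(q/\epsilon)}{\ln R}+\frac{R}{R-1}\ln\frac1\delta\right).$$

**Theorem 3.2 (Sample Complexity with Spare Capacity).** *The following hold with absolute constants.*

*(a) For every class of pseudo-dimension at most $d$, the best $k$ algorithms can be $(\epsilon,\delta)$-matched with budget $q$ from $O(m^*)$ samples. If $q$ is an integer, the output is a fixed portfolio.*

*(b) If $\epsilon\le2^{-12}\min\{1/k,(R-1)^2\}$, there is a class of pseudo-dimension at most $d$ for which every learner needs $\Omega(m^*)$ samples, even if it may output a randomized portfolio.*

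Sections 3.2 and 3.3 prove part (a), and Section 3.4 proves part (b).

### 3.2 Empirical Risk Minimization with a Spare Algorithm

In this section $q$ is an integer. Write $Ph$ for the expectation of a function $h$ and $P_mh$ for its average on the $m$ samples. Write $h_+=\max\{h,0\}$ and $h_-=\max\{-h,0\}$. *Empirical risk minimization (ERM)* returns a portfolio $\hat G$ of size at most $q$ that maximizes $P_m\,u(G,\cdot)$.

**Lemma 3.3 (Wins Exceed Losses).** *Let $O$ be any portfolio of size at most $k$, and let $h=u(\hat G,\cdot)-u(O,\cdot)$. Then $P_mh_-\le\frac kq\,P_mh_+$.*

*Proof.* Write $\hat G$ as a list of length $q$, with repeats if needed, and let $T$ consist of $q-k$ of its positions chosen uniformly at random. For each $x$, the difference $u(O\cup T,x)-u(O,x)$ is nonnegative. It equals $h_+(x)$ when $T$ contains a best member of $\hat G$ for $x$, which has probability at least $1-k/q$. Since $O\cup T$ was a candidate for ERM,

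$$P_mh\ \ge\ \mathbf E_T\,P_m\big[u(O\cup T,\cdot)-u(O,\cdot)\big]\ \ge\ (1-k/q)\,P_mh_+ .$$

Now substitute $h=h_+-h_-$. ∎

We next transfer this inequality from the sample to the distribution. For a function class $\mathcal H$, let $N_{\mathcal H}(\gamma,m)$ be the largest, over all $x_1,\dots,x_m$, of the $\ell_\infty$ covering number at radius $\gamma$ of the vectors $(h(x_i))_{i\le m}$, $h\in\mathcal H$. The proof below uses offset symmetrization, as developed for squared loss in [RS, LRS]. Our offset is linear, so it splits exactly along a chain whose increments are all nonnegative.

**Lemma 3.4 (Relative Deviations).** *Let $\mathcal H$ consist of functions with values in $[0,1]$. Let $\eta\in(0,1]$, $J\ge1$, $\gamma_j=2^{-j}$ and $N_j=N_{\mathcal H}(\gamma_j,m)$, and set*

$$\Delta=8\gamma_J+\frac{3}{\eta m}\Big(4\sum_{j=2}^J\gamma_j\ln N_j+\ln\frac1\delta\Big).$$

*With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $(1-\eta)Ph\le(1+\eta)P_mh+\Delta$. The same statement holds with $P$ and $P_m$ interchanged.*

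*Proof.* Fix $x_1,\dots,x_m$ and regard each $h$ as a vector. For independent uniform signs $\sigma_i$, let $Z=\sup_h\sum_i(\sigma_i-\eta)h(x_i)$.

Let $\pi_jh$ be a point nearest to $h$ in a minimum $\gamma_j$-cover, and let $f_j=(\pi_jh-3\gamma_j)_+$. Coordinatewise,

$$(h-4\gamma_j)_+\le f_j\le(h-2\gamma_j)_+ .$$

Hence $f_1=0$, $\ 0\le f_j-f_{j-1}\le6\gamma_j$, and $0\le h-f_J\le4\gamma_J$. As $h$ varies, the increment $f_j-f_{j-1}$ ranges over at most $N_j^2$ vectors $g$. Let $Z_j$ be the maximum of $\sum_i(\sigma_i-\eta)g_i$ over these vectors. Then $Z\le4\gamma_Jm+\sum_{j=2}^JZ_j$.

For $\lambda=\eta/(3\gamma_j)$ and $0\le g_i\le6\gamma_j$,

$$\mathbf E\exp\Big(\lambda\sum_i(\sigma_i-\eta)g_i\Big)\le\exp\sum_i\Big(\frac{\lambda^2g_i^2}2-\lambda\eta g_i\Big)\le1 .$$

So $\mathbf E\exp(\eta Z_j/(3\gamma_j))\le N_j^2$. The weights $2\gamma_j$, $j\ge2$, sum to at most 1, and Hölder's inequality with these weights gives

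$$\ln\mathbf E\,e^{2\eta Z/3}\le\tfrac83\eta\gamma_Jm+4\sum_{j=2}^J\gamma_j\ln N_j.\tag{1}$$

Now let $Y=m\sup_h[(1-\eta)Ph-(1+\eta)P_mh]$. Introduce an independent sample $x_1',\dots,x_m'$, apply Jensen's inequality, and swap $x_i$ with $x_i'$ at random. This gives

$$\mathbf E\,e^{\eta Y/3}\le\mathbf E\exp\Big(\frac\eta3\sup_h\sum_i\big[(\sigma_i-\eta)h(x_i')+(-\sigma_i-\eta)h(x_i)\big]\Big)\le\mathbf E\,e^{2\eta Z/3},$$

where the last step is Cauchy–Schwarz. By (1) and Markov's inequality, $Y\le m\Delta$ with probability at least $1-\delta$. Exchanging the roles of the two samples proves the second statement. ∎

**Theorem 3.5 (An Entropy Bound without the Square Root).** *For integers $q>k$ and $J\ge1$, with probability at least $1-\delta$ the error of ERM is at most*

$$24\cdot2^{-J}+\frac{36\,q}{(q-k)\,m}\Big(4q\sum_{j=2}^J2^{-j}\ln N_{\mathcal A}(2^{-j},m)+\ln\frac2\delta\Big).$$

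*Proof.* Let $O$ attain $\mathrm{OPT}_k$. Consider the two classes of functions $(u(G,\cdot)-u(O,\cdot))_\pm$ with $|G|\le q$. Both have covering numbers at most $N_{\mathcal A}(\gamma,m)^q$.

Apply Lemma 3.4 to each class, with failure probability $\delta/2$ and $\eta=(q-k)/(4q)$, computing $\Delta$ from this covering bound. Put $\tau=(1+\eta)/(1-\eta)$ and $\Delta'=\Delta/(1-\eta)\le\frac43\Delta$. Note that $\tau^{-2}\ge1-4\eta=k/q$. For $h$ as in Lemma 3.3,

$$Ph_-\le\tau P_mh_-+\Delta'\le\tau\frac kqP_mh_++\Delta'\le\tau\frac kq\big(\tau Ph_++\Delta'\big)+\Delta'\le Ph_++2\Delta'.$$

The error is $Ph_--Ph_+$, which is therefore at most $3\Delta$. ∎

The sum in Theorem 3.5 is a discretization of $\int\ln N_{\mathcal A}(\gamma,m)\,d\gamma$. The classical bound for ERM involves $\int\sqrt{\ln N_{\mathcal A}(\gamma,m)/m}\;d\gamma$ instead.

**Corollary 3.6.** *ERM has error at most $\epsilon$ with probability at least $1-\delta$ from the following numbers of samples.*

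*(i) $O(\ln(N/\delta)/\epsilon)$, if $|\mathcal A|=N$, $k=1$ and $q=2$.*

*(ii) $O(m^*)$, if $\mathcal A$ has pseudo-dimension at most $d$ and $q$ is an integer with $k<q\le2k$.*

*(iii) $\tilde O(\epsilon^{-\max\{1,p\}})$, if $k$ and $p$ are fixed, $q=k+1$, and $\mathcal A$ has fat-shattering dimension $\mathrm{fat}(\gamma)=O(\gamma^{-p})$.*

*Proof.* For (i), take $J$ large. For (ii), use $N_{\mathcal A}(\gamma,m)\le(em/(\gamma d))^d$ for $m\ge d$ [AB, Theorem 12.2]. The sum is then $O(d\ln(em/d))$ for every $J$, and $q/(q-k)\le2/\ln R$ because $R\le2$. Solving for $m$ gives the claim. For (iii), use $\ln N_{\mathcal A}(\gamma,m)=O((1+\mathrm{fat}(\gamma/4))\ln^2(m/\gamma))$ [AB, Theorem 12.8], with $J=\lceil\log_2(48/\epsilon)\rceil$. ∎

Without a spare algorithm, the exponent in (iii) is $\max\{2,p\}$. For an example of (i), take the net of gradient descent step sizes in [GR, §3.6], where runs last at most $H$ iterations and $\ln N=\tilde O(H)$. Two step sizes run in parallel match the best one in the net to within $\epsilon$ iterations from $\tilde O(H^2/\epsilon)$ samples. The bound there for one step size is $\tilde O(H^3/\epsilon^2)$.

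**Remark 3.7 (Computational Considerations).** For $k=1$ and $q=2$ there is no need to search over pairs. Let $A$ be the empirically best algorithm and $A'$ its empirically best partner, as in the portfolio builder Hydra [XHL]. For a single algorithm $O$, let $g=u(A,\cdot)-u(O,\cdot)$ and $h=u(\{A,A'\},\cdot)-u(O,\cdot)$. Then

$$P_mh\ge P_mg_+\ge P_mg_-\ge P_mh_-.$$

This is the conclusion of Lemma 3.3, so Theorem 3.5 holds for this pair as well.

### 3.3 Large and Fractional Budgets

The bound of Theorem 3.5 gets worse when $q$ is much larger than $k$, and ERM cannot use a fractional budget. This section gives a learner for all $q>k$.

A *point* is a pair $z=(x,y)$, where $x$ is an instance and the learner draws $y$ uniformly from $[0,1]$. A portfolio $G$ *covers* $z$ if $z\in\bigcup_{A\in G}C_A$. Given $x$, this has probability $u(G,x)$.

#### 3.3.1 Finitely Many Experts

Fix $N$ portfolios of size at most $\ell$, called *experts*, and write each as a list of length $\ell$. Fix a real $r>1$, and write $r=s+\theta$ with $s=\lfloor r\rfloor$.

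Given a distribution on the experts, the *sampling rule* draws $s+1$ experts independently. It keeps the first $s$ entirely. From the last it keeps a uniformly random set of positions, whose number is $\lfloor\theta\ell\rfloor$ or $\lceil\theta\ell\rceil$ with mean $\theta\ell$. The resulting portfolio has expected size at most $r\ell$, and its size never exceeds $\lceil r\ell\rceil$.

**Lemma 3.8 (The Budget Multiplies the Odds).** *Suppose that a random expert covers $z$ with probability $p$, and that the sampled portfolio covers $z$ with probability $\varphi$. Then $\varphi(1-p)\ge r\,p(1-\varphi)$.*

*Proof.* We have $1-\varphi\le(1-p)^s(1-\theta p)$, which settles the case $p=1$. Otherwise let $o=p/(1-p)$. Then

$$\frac1{(1-p)^s(1-\theta p)}\ge(1+o)^s(1+\theta p)=(1+o)^{s-1}(1+o+\theta o)\ge1+ro.$$

So $(1-\varphi)(1+ro)\le1$, which rearranges to the claim. ∎

Let $c=(r-1)/(4r)$. The following algorithm starts with weight 1 on every expert. In round $t=1,\dots,T$ it does the following.

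1. Draw $G_t$ by the sampling rule, using the normalized weights.
2. Receive the point $z_t$.
3. If $G_t$ misses $z_t$, multiply by $1+rc$ the weight of every expert that covers $z_t$.
4. If $G_t$ covers $z_t$, multiply by $1-c$ the weight of every expert that misses $z_t$.

Repeated sampling from a no-regret distribution is the method of [BGIKM], and thresholding with asymmetric updates is used in [CM]. Updating the experts relative to the learner's own outcome is what gives the high-probability bound below.

**Lemma 3.9.** *Fix an expert $E$.*

*(a) For every fixed instance sequence, $\ \mathbf E\sum_t\big(u(E,x_t)-u(G_t,x_t)\big)\le4\ln N/\ln r$.*

*(b) Suppose that the instances are drawn independently from $\mathcal D$. Let $\mathcal G$ be the uniform mixture of the $T$ distributions used in step 1. With probability at least $1-\delta$,*

$$\operatorname{val}(E)-\operatorname{val}(\mathcal G)\le\frac1T\Big(\frac{6\ln N}{\ln r}+\frac{10\,r}{r-1}\ln\frac2\delta\Big).$$

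*Proof.* Put $a=\ln(1+rc)$, $\lambda=-\ln(1-c)$ and $\mu=\ln(1+c)$. Concavity of the logarithm gives $a\ge\frac14\ln r$. Since $1/r=1-4c$, we also have

$$a\ge\frac{c}{1-3c},\qquad\lambda\le\frac c{1-c},\qquad\mu\ge\frac c{1+c}.$$

Hence $\lambda\le a$ and $\lambda^2\le a\mu$.

Given the past and $z_t$, the total weight is multiplied in expectation by $1+rc\,p(1-\varphi)-c\,\varphi(1-p)$. This is at most 1 by Lemma 3.8. Let $X$ count the rounds in which $E$ covers the point and $G_t$ does not, and let $Y$ count the rounds in which the reverse happens. The final weight of $E$ is $e^{aX-\lambda Y}$, so

$$\mathbf E\,e^{aX-\lambda Y}\le N.\tag{2}$$

Jensen's inequality and $\lambda\le a$ give $\mathbf E[X-Y]\le(\ln N)/a$. This proves (a).

For (b), let $\xi_t$ and $\zeta_t$ be the probabilities, given the past, that round $t$ counts toward $X$ and toward $Y$. Then $\sum_t(\xi_t-\zeta_t)=T(\operatorname{val}(E)-\operatorname{val}(\mathcal G))$. Round $t$ multiplies $e^{-\lambda X+\mu Y}$ by a factor with conditional mean $1-c\xi_t+c\zeta_t\le e^{-c(\xi_t-\zeta_t)}$. Apply Markov's inequality to the resulting supermartingale and to (2). With probability at least $1-\delta$,

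$$c\sum_t(\xi_t-\zeta_t)\le\lambda X-\mu Y+\ln\frac2\delta\le\frac\lambda a(aX-\lambda Y)+\ln\frac2\delta\le\frac\lambda a\ln\frac{2N}\delta+\ln\frac2\delta .$$

Divide by $c$, and use $\lambda/(ca)\le6/\ln r\le6r/(r-1)$. ∎

#### 3.3.2 From Pseudo-Dimension to Finitely Many Experts

The usual reduction to a finite class keeps one representative of each behavior on a sample (see, e.g., [HKLM]). It loses a factor $\ln(1/\epsilon)$, which we cannot afford when $R$ is large. We spend part of the budget on removing this factor. Conditioning on the errors of earlier stages is an idea from work on optimal PAC learning [S, H].

We use the following form of the $\epsilon$-net theorem. Suppose that a set family of VC dimension at most $D$ lives inside a set of probability at most $v$, and let $0<\alpha\le v$. Then, with probability at least $1-\delta$, a sample of size

$$O\big((D\ln(2v/\alpha)+\ln(1/\delta))/\alpha\big)\tag{3}$$

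meets every member of probability greater than $\alpha$. The case $v=1$ is in [BEHW]. The general case follows by conditioning on the containing set and using a Chernoff bound.

**Lemma 3.10 (Layered Covers).** *Let $\mathcal A$ have pseudo-dimension at most $d$, and let $L\ge1$ be an integer. From*

$$m_0=O\Big(\frac{kd\,(1+2^{-L}\ln(1/\epsilon))+\ln(1/\delta)}\epsilon\Big)$$

*samples one can construct $N$ portfolios of size at most $kL$, with $\ln N=O(kd\ln(k/\epsilon)+\ln(1/\delta))$, such that with probability at least $1-\delta$ one of them has error at most $\epsilon$.*

*Proof.* Draw independent sets of points $S_1,\dots,S_L$, with sizes chosen below. For each $j$, group the algorithms according to the subset of $S_j$ that they cover, and fix a representative of each group. Let $A^{(j)}$ be the representative of $A$. The *bundle* of $A$ is $\{A^{(1)},\dots,A^{(L)}\}$, and our portfolios are all unions of $k$ bundles.

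The bundle of $A$ depends only on which sampled points $A$ covers. By Sauer's lemma, $\ln N\le kd\ln(em_0/d)$, which is within the stated bound.

Let $\{A_1,\dots,A_k\}$ attain $\mathrm{OPT}_k$. Partition $U_0=\bigcup_iC_{A_i}$ into disjoint sets $V_i\subseteq C_{A_i}$, and define

$$U_j=U_{j-1}\cap\bigcup_i\big(V_i\setminus C_{A_i^{(j)}}\big).$$

The union of the bundles of $A_1,\dots,A_k$ covers $U_0\setminus U_L$. It therefore suffices to show that $\Pr[U_L]\le\epsilon$.

The set $U_j$ contains no point of $S_j$. It belongs to the family of sets $U_{j-1}\cap\bigcup_i(V_i\setminus C_{B_i})$ with $B_1,\dots,B_k\in\mathcal A$, and this family does not depend on $S_j$. The family has VC dimension at most $kd$, because a shattered set has at most $d$ points in each $V_i$.

Put $\epsilon_0=1$, $\epsilon_j=\min\{1,2^{L-j}\epsilon\}$ and $\delta_j=2^{j-L-1}\delta$. Choose $|S_j|$ by (3) with $v=\epsilon_{j-1}$, $\alpha=\epsilon_j$ and failure probability $\delta_j$, taking $S_j$ empty if $\epsilon_j=1$. By induction, with probability at least $1-\delta$ we have $\Pr[U_j]\le\epsilon_j$ for all $j$.

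For $j\ge2$ we have $v\le2\alpha$, so the factor $\ln(1/\epsilon)$ appears only for $j=1$. Summing the sizes gives $m_0$. ∎

#### 3.3.3 Proof of Theorem 3.2(a)

We ignore constant factors in $\epsilon$ and $\delta$, which can be absorbed by rescaling.

*Randomized portfolios.* Apply Lemma 3.10 with $L=\lfloor\sqrt R\rfloor$. Since $2^{-L}=O(1/\ln R)$ and $\ln(q/\epsilon)\ge\ln R$, we have $m_0=O(m^*)$.

Then apply Lemma 3.9(b) on fresh samples, with $\ell=kL$ and $r=R/L\ge\sqrt R$. Here $\ln r\ge\frac12\ln R$ and $r/(r-1)\le2R/(R-1)$. So $T=O(m^*)$ rounds give error at most $2\epsilon$. The output has expected size at most $q$, and its size never exceeds $\lceil q\rceil$.

*Fixed portfolios.* Let $q$ be an integer. Put $b=\lceil\ln R\rceil$ and $q'=k\lceil\sqrt R\rceil$. There is an absolute constant $R_0$ such that $(2b+8)q'\le q$ whenever $R>R_0$. If $R\le R_0$, use Corollary 3.6(ii) with budget $\min\{q,2k\}$.

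Otherwise, use $O(m^*)$ samples to learn a randomized portfolio $\mathcal G$ with budget $q'$ and error at most $\epsilon$. For $G\sim\mathcal G$, let $V=\operatorname{val}(G)-\mathrm{OPT}_k$. Then $\mathbf EV\ge-\epsilon$ and

$$V\le-3\epsilon+(b+3)\epsilon\cdot\mathbf 1[V\ge-3\epsilon]+\mathbf 1[V\ge b\epsilon].$$

Hence either $\Pr[V\ge b\epsilon]\ge\epsilon$ or $\Pr[V\ge-3\epsilon]\ge1/(b+3)$. We prepare for both cases, using Corollary 3.6(i) on fresh samples and treating each candidate portfolio as one algorithm.

- Draw $\lceil\ln(1/\delta)/\epsilon\rceil$ candidates from $\mathcal G$, and select a pair that is within $b\epsilon$ of the best candidate. In the first case this pair has error at most 0, with probability at least $1-2\delta$.
- Form $\lceil\ln(1/\delta)\rceil$ candidates, each a union of $b+3$ draws from $\mathcal G$, and select a pair that is within $\epsilon$ of the best candidate. In the second case this pair has error at most $4\epsilon$, with probability at least $1-2\delta$.

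The two selections use $O\big((\ln(1/\epsilon)/b+\ln(1/\delta))/\epsilon\big)=O(m^*)$ samples. Output the union of both pairs, which has size at most $(2b+8)q'\le q$. ∎

### 3.4 A Matching Lower Bound

*Proof of Theorem 3.2(b).* Set

$$B=kd,\qquad K=R^2,\qquad M=\Big\lfloor\frac{K-1}{16\epsilon}\Big\rfloor,\qquad\alpha=\frac{8\epsilon}{B(K-1)}.$$

The assumption on $\epsilon$ gives $M/R\ge(R-1)/(32\epsilon)\ge\sqrt{R/\epsilon}$; for the second inequality, treat $R\le2$ and $R\ge2$ separately. It follows that

$$M/R\ge64,\qquad\ln(M/R)\ge\tfrac14\ln(q/\epsilon).\tag{4}$$

The assumption also gives $256\epsilon\le1-1/R$.

*The construction.* There are $d$ groups. Each group has $k$ blocks, and each block has $M$ instances called *atoms*. There is also a null instance. An algorithm chooses one atom from each group. It has performance 1 on these $d$ atoms and 0 elsewhere, so the class has pseudo-dimension at most $d$.

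Let $\mathcal D_0$ give every atom mass $\alpha$. The null instance gets the remaining mass, which is at least $1/2$. For $\mathbf j\in[M]^B$, let $\mathcal D_{\mathbf j}$ raise the mass of the *planted* atom $j_b$ of each block $b$ to $K\alpha$. The extra mass, $8\epsilon$ in total, is taken from the null instance.

*A good portfolio finds many planted atoms.* Some $k$ algorithms cover all the planted atoms, so $\mathrm{OPT}_k\ge\alpha BK$. A randomized portfolio of size $q$ covers at most $qd=RB$ atoms in expectation. If it covers an expected fraction $F$ of the planted atoms, its value is at most $\alpha B(R+(K-1)F)$. Since $K-R\ge(K-1)/2$, its error is at least $8\epsilon(\frac12-F)$. So error at most $\epsilon$ requires $F\ge3/8$.

*Each sample reveals little.* Write a KL divergence as the sum of the terms $p\ln(p/p')-p+p'$, and bound the term of the null instance by $(p-p')^2/p'$. Using $1-1/K\le\ln K\le K-1$, we get

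$$\mathrm{KL}(\mathcal D_{\mathbf j}\|\mathcal D_0)\le B\alpha(K\ln K-K+1)+128\epsilon^2\le17\epsilon\ln R,\tag{5}$$

$$\mathrm{KL}(\mathcal D_0\|\mathcal D_{\mathbf j})\le B\alpha(K-1-\ln K)+256\epsilon^2\le17\epsilon\,(1-1/R).\tag{6}$$

*The first term of $m^*$.* Choose $\mathbf j$ uniformly, run a successful learner on $m$ samples from $\mathcal D_{\mathbf j}$, and draw $G$ from its output. Consider the probability that $G$ covers atom $j_b$, averaged over the blocks. It is at least $\frac23\cdot\frac38=\frac14$. If $j_b$ is replaced by an independent copy, it is at most $R/M$.

Now use (5), the independence of the $j_b$, data processing, and convexity of the binary KL divergence. These give the following bounds on mutual information:

$$17m\epsilon\ln R\ \ge\ I(\mathbf j;G)\ \ge\ \sum_bI(j_b;G)\ \ge\ B\Big(\frac14\ln\frac MR-\ln2\Big).$$

By (4), the right side is at least $\frac1{48}kd\ln(q/\epsilon)$.

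*The second term of $m^*$.* Run the learner on samples from $\mathcal D_0$. The average of $F$ over $\mathbf j$ is at most $R/M\le1/64$. So for some $\mathbf j$, the event $F<3/8$ has probability at least $23/24$. On samples from $\mathcal D_{\mathbf j}$, the same event has probability at most $\delta$. By (6) and data processing,

$$17m\epsilon\,(1-1/R)\ \ge\ \tfrac{23}{24}\ln\tfrac1\delta-\ln2\ \ge\ \tfrac14\ln\tfrac1\delta.$$

Together, the two bounds give $m=\Omega(m^*)$. ∎

This construction also shows that the exponent in Corollary 3.6(iii) is optimal. For $p\le1$, take $d=1$. For $p>1$, take the hard class for a small constant accuracy with $d=\lfloor\gamma^{-p}\rfloor$, and multiply all performances by $\gamma=\Theta(\epsilon)$.

### 3.5 Application: Greedy Heuristics

In a $(\kappa,\beta)$-single-parameter family of greedy heuristics [GR, §3.3], each of $n$ objects takes at most $\beta$ attribute values. Scores are continuous in the parameter $\rho$, and the scores of two distinct attribute values tie at no more than $\kappa$ values of $\rho$. Each instance therefore has at most $\kappa(n\beta)^2$ *breakpoints*, and the execution is constant on every interval that contains none.

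For these families, a large budget reduces the dependence on $n$ as well.

**Theorem 3.11 (Matching the Best Greedy Heuristic).** *For every real $q>1$, the best member of such a family can be $(\epsilon,\delta)$-matched with budget $q$ from*

$$O\Big(\frac1\epsilon\Big(\frac{\ln(\kappa\beta nq/\epsilon)}{\ln q}+\frac q{q-1}\ln\frac1\delta\Big)\Big)$$

*samples, with a fixed portfolio if $q$ is an integer. For the Knapsack heuristics $\{A_\rho:\rho\in[0,1]\}$ on $n\ge4$ items, where $\kappa=\beta=1$, this bound is tight whenever $7\epsilon\le2^{-12}\min\{1,(q-1)^2\}$.*

In particular, for constant $\epsilon$ and $\delta$, a budget of $n^{\Omega(1)}$ runs needs only a constant number of samples. The lower bound rests on the following construction.

**Lemma 3.12.** *Let $0<l_1<r_1<\dots<l_g<r_g<1$ and $\xi>0$. There is a Knapsack instance with $2g+2$ items on which the value of $A_\rho$ is within $\xi$ of $2/3$ if $\rho\in\bigcup_h(l_h,r_h)$, is within $\xi$ of $1/2$ if $\rho\notin\bigcup_h[l_h,r_h]$, and never exceeds $2/3+\xi$.*

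*Proof.* We describe the instance with all values doubled. Let $\tau>0$ be small, and let the capacity be $3/2-\tau$. There are three kinds of item.

- *Big* items $0,\dots,g$ have sizes $s_i=1-i\tau$ and values $v_0=1$, $v_i=v_{i-1}(s_i/s_{i-1})^{l_i}$.
- One *target* item has size $1/2$ and value $1/3$.
- *Tiny* items $1,\dots,g$ have size $\tau$, and tiny item $h$ has value $\frac13(2\tau)^{r_h}$.

Suppose that $\rho$ is not an endpoint. Big item $h$ outranks big item $h-1$ exactly when $\rho>l_h$. So the first big item considered is number $i=|\{h:l_h<\rho\}|$. Its score is at least 1 and the target's score is at most $2/3$, so it precedes the target. It is packed, and no second big item fits.

Exactly $j=|\{h:r_h<\rho\}|$ tiny items precede the target, and all of them are packed. The target then fits if and only if

$$(1-i\tau)+j\tau+\tfrac12\le\tfrac32-\tau .$$

This says that $j<i$, or equivalently that $\rho\in\bigcup_h(l_h,r_h)$.

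As $\tau\to0$, the big values tend to 1 and the tiny values tend to 0. So the total tends to $4/3$ if the target is packed and to 1 otherwise, and no feasible solution exceeds $4/3+o(1)$. ∎

*Proof of Theorem 3.11.* For the upper bound, draw $m_0=\lceil\ln(2/\delta)/\epsilon\rceil$ instances. Their breakpoints cut the parameter interval into at most $N=2m_0\kappa(n\beta)^2+1$ cells, where each breakpoint is a cell of its own. Choose one parameter from each cell.

Let $\rho^*$ be optimal. For each $\rho$, consider the set of instances that have a breakpoint in the closed interval between $\rho^*$ and $\rho$. These sets form two nested chains, one on each side of $\rho^*$. With probability at least $1-2(1-\epsilon)^{m_0}\ge1-\delta$, the sample meets every such set of probability greater than $\epsilon$. In that case the parameter chosen from the cell of $\rho^*$ has error at most $\epsilon$.

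Now apply Lemma 3.9(b) to these $N$ experts, with $\ell=1$ and $r=q$. For integer $q$, obtain a fixed portfolio as in Section 3.3.3, using Corollary 3.6(i) when $q\le R_0$.

For the lower bound, take $K$, $M$ and $\alpha$ from Section 3.4, with $k=d=1$ and accuracy $7\epsilon$. Let $g=\lfloor(n-2)/2\rfloor$, and fix $gM$ disjoint closed intervals in $(0,1)$, divided into $g$ groups of $M$.

A random instance activates at most one interval in each group, independently across groups. Each interval is active with probability $\alpha$, except for one planted interval, which is active with probability $K\alpha$. Encode the active intervals by Lemma 3.12 with $\xi=\epsilon/12$, and pad the instance with oversized items.

A portfolio with error at most $\epsilon$ must contain a parameter in an active interval with probability at least $K\alpha-7\epsilon$. This probability is at most $\alpha(q+(K-1)F)$, where $F$ is the probability that the portfolio meets the planted interval. As before, $F\ge3/8$.

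The bounds (5) and (6) still hold, with $7\epsilon$ in place of $\epsilon$, because only one group differs from the unplanted distribution. The planted interval is now uniform among $gM$ possibilities. Both arguments of Section 3.4 therefore apply with $gM$ in place of $M$, and (4) gives $\ln(gM/q)=\Omega(\ln(nq/\epsilon))$. ∎

## 4 Online Learning of Portfolios

We now let the instances $x_1,\dots,x_T$ arrive one at a time, with the portfolio $G_t$ chosen before $x_t$ is seen. The *total regret* is

$$\max_{|O|\le k}\sum_tu(O,x_t)-\sum_tu(G_t,x_t).$$

As in [GR, §4], the algorithms are the greedy heuristics for maximum-weight independent set with scores $w_v/(1+\deg v)^\rho$, $\rho\in[0,1]$, using either original or residual degrees. Performance is the weight of the solution divided by the number $n$ of vertices.

In a *$\sigma$-smooth* sequence, the graphs are fixed in advance, and the weights are drawn independently from densities on $[0,1]$ bounded by $1/\sigma$. Without such an assumption, sublinear regret is impossible for a single heuristic [GR, §4.2]. With it, total regret $\tilde O(\sqrt T)$ is known [CK, BDV]. Any spare capacity makes the regret logarithmic.

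**Theorem 4.1 (Logarithmic Regret on Smooth Instances).** *For every real $q>k$, there is an online learner whose portfolios have expected size at most $q$ and size at most $\lceil q\rceil$, and whose expected total regret on every $\sigma$-smooth sequence is*

$$O\Big(\frac{k\ln(qnT/\sigma)}{\ln(q/k)}\Big).$$

*Proof.* Almost surely, every breakpoint has the form $(\ln w_v-\ln w_{v'})/(\ln i-\ln j)$, with $v\ne v'$ and distinct $i,j\in[n]$. There are at most $n^4$ such quantities per round. The density of $\ln w_v$ is at most $1/\sigma$, so each of them has density at most $\sigma^{-1}\ln n$, as in [GR, §4.3].

Let $\omega=\sigma/(T^3n^9)$. By a union bound, with probability at least $1-1/T$ no two breakpoints from different rounds lie within $\omega$ of each other. On this event, rounding a parameter down to a multiple of $\omega$ changes its execution in at most one round. Rounding the best $k$ parameters therefore loses at most $k$ in total.

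Condition on the instances, and apply Lemma 3.9(a) with $\ell=k$ and $r=q/k$. The experts are all $k$-tuples of multiples of $\omega$ in $[0,1]$. The expected total regret is at most $4k\ln(1+1/\omega)/\ln(q/k)+k+1$. ∎

For $q=2k$, the same bound follows by combining this discretization with [BGIKM]. Lemma 3.9 extends it down to $q=k+1$ and supplies the dependence on the budget.

## 5 Conclusions and Future Directions

The quadratic dependence on $1/\epsilon$ in algorithm selection comes from requiring the learner to use exactly the budget of its benchmark. For every class of finite pseudo-dimension, one additional run removes it, and Theorem 3.2 gives the worst-case value of every further run. Several questions remain.

1. Our lower bound assumes that $\epsilon$ is small compared with $1/k$ and $(q/k-1)^2$. What are the exact logarithmic factors outside this range?
2. The learner of Section 3.3 enumerates many experts. Can the saving of $\ln(q/k)$ be obtained with polynomially many calls to an ERM oracle?
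3. We have assumed that every algorithm can be evaluated on every sample. How much does spare capacity reduce the number of *runs* needed in training?
4. Which feature-based selection rules keep the $1/\epsilon$ rate when only the selected member of the portfolio is run?
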